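# A SEPARATE COMPLEXITY BOUND FOR EVERY CONSTRAINT IN THE BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

We minimize a convex quadratic function over a bounded intersection of $m$ convex sets, starting from a given interior point. The $i$-th set has a self-concordant barrier with known parameter $\vartheta_i$. The Nesterov–Nemirovsky method takes $O(\vartheta^{1/2}L)$ steps, where $\vartheta=\sum\vartheta_i$ and $L$ is the usual logarithmic factor, and it evaluates every barrier at every step. We give a deterministic method with the same bound on the number of steps which evaluates the $i$-th barrier only $O(\vartheta_i^{1/2}L)$ times, for all $i$ simultaneously. We also prove an analogous bound, on oracle calls only, for sets given by separation oracles and known inner and outer balls.

## Section 0. Introduction

The feasible region of a convex program usually comes as an intersection:

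$$f(x)\to\min\ \mid\ x\in G=G_1\cap\dots\cap G_m\subset \mathbb R^n. \tag{0.1}$$

Let $f$ be convex quadratic, let $G$ be bounded with nonempty interior, and let $F_i$ be a $\vartheta_i$-self-concordant barrier for $G_i$. Then $F=\sum F_i$ is a barrier for $G$ with parameter $\vartheta=\sum\vartheta_i$. By the main complexity theorem of Nesterov and Nemirovsky [NN. 1989, Theorem 3.1], the problem is solved in $O(\vartheta^{1/2}L)$ Newton steps, with $L$ as in (1.3) below. Each step needs the gradients and Hessians of all the $F_i$. So the number $N_i$ of evaluations of $F_i$ is dictated by the other constraints: if $\vartheta_1=\dots=\vartheta_m$, the bound for $N_i$ is $m^{1/2}$ times what it would be for $F_i$ alone.

Later work has reduced this effort in two ways. The first is to replace $F$ by a barrier with a smaller parameter. The universal barrier has parameter $n$ [LY. 2021], and a computable substitute exists for linear constraints [LS. 2019]; see [SZ. 2026] for a matrix counterpart. These constructions need volume computations or constraints of a special form.

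The second way is to keep $F$ and update its terms lazily. It starts with Karmarkar [Ka. 1984] and is used for linear constraints in [NN. 1989, Sections 5, 6]. The robust interior point methods [CLS. 2019], [LSZ. 2019], [DLY. 2021] carry it to sums of general barriers. With fixed weights $w_i\ge1$ on the barriers and prescribed costs $c_i$, this type of argument bounds $\sum c_iN_i$, up to logarithmic factors, by

$$\Big(\sum w_i\vartheta_i\Big)^{1/2}\Big(\sum c_i^2/w_i\Big)^{1/2}.$$

It therefore controls one average of the $N_i$, chosen in advance. One designated barrier can also be protected by putting the other constraints into a proximal term [TKC. 2014]; a first-order analogue is gradient sliding [La. 2016]. When all $\vartheta_i=1$, the bound these arguments give for $\max_iN_i$ is still of order $m^{1/2}L$.

Our main result, Theorem 3.1, is that a single deterministic method takes $O(\vartheta^{1/2}L)$ steps and ensures

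$$N_i=O(\vartheta_i^{1/2}L)\qquad\text{for all } i=1,\dots,m. \tag{0.2}$$

The barriers are arbitrary. The accuracy measure and the factor $L$ are those of [NN. 1989], and no further logarithms appear. In particular, when all $\vartheta_i=1$, the bound for $\max_iN_i$ falls from $O(m^{1/2}L)$ to $O(L)$. We know of no earlier method with this property. The order of the number of linear systems is not reduced.

Two rules lead to (0.2).

- The weight of $F_i$ grows with the distance travelled in the metric of $F_i$, and otherwise slowly returns to 1. Changing barrier weights along the path is an idea of [Ma. 2013] and [LS. 2019]. Our rule is a multiplicative update resembling the fixed-share rule of [HW. 1998].
- The error revealed by a new evaluation of $F_i$ is removed gradually, in proportion to the subsequent travel in that metric. This replaces the soft-max potential of the robust methods.

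In Section 3.5 we show that (0.2) is optimal among short-step methods, and that paths with fixed weights of total parameter $O(\vartheta)$ can be too long to give it. Section 4 treats constraints of dimensions $d_i$ given by separation oracles. There the bound of [DJLPY. 2022] on the total number of calls, nearly linear in $\sum d_i$, becomes a bound nearly linear in $d_i$ for each oracle. No running time is claimed in that section.

We use exact real arithmetic. The constants in $O(\ )$ are absolute and have not been optimized. The Euclidean norm is $|\cdot|$. T., P. and C. abbreviate Theorem, Proposition and Corollary. Each section ends with its proofs.

## Section 1. Self-concordant barriers

**1.1. Definitions and known properties.** Let $K$ be a closed convex set with nonempty interior. For a convex $C^3$ function $\Phi$ on $\operatorname{int}K$ put

$$\|h\|_x=(h^T\Phi''(x)h)^{1/2},\qquad \|y\|_x^*=\sup\{y^Th\mid\|h\|_x\le1\}.$$

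The Hessian may be degenerate, so the second quantity may be infinite. The function $\Phi$ is a *$\theta$-self-concordant barrier* for $K$, $\theta\ge1$, if it tends to $\infty$ at $\partial K$ and

$$|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|\Phi'(x)\|_x^*\le\theta^{1/2}.$$

The *$\Phi$-length* of a curve $x(s)$ is $\int\|\dot x(s)\|_{x(s)}\,ds$.

**Proposition 1.1** (from [NN. 1989]). *Let $\Phi$ be such a barrier and $a\in\operatorname{int}K$.*

*(i) If $\|x-a\|_a\le\rho<1$, then $x\in\operatorname{int}K$ and*

$$(1-\rho)\|h\|_a\le\|h\|_x\le(1-\rho)^{-1}\|h\|_a\quad\text{for all }h, \tag{1.1}$$

$$\|\Phi'(x)-\Phi'(a)-\Phi''(a)(x-a)\|_a^*\le\rho^2/(1-\rho). \tag{1.2}$$

*(ii) If $\|y-\Phi'(a)\|_a^*\le1/4$, then $y^T(u-a)\le3\theta$ for all $u\in K$.*

*(iii) If $K$ is bounded, then $\Phi''$ is positive definite and $\Phi$ has a minimizer $z$. Moreover,*

$$\|u-z\|_z\le4\theta\quad(u\in K),\qquad \|\Phi'(a)\|_z^*\le\theta/(1-\pi_z(a)),$$

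*where $\pi_z(a)=\inf\{t>0\mid z+(a-z)/t\in K\}$.*

**1.2. The problem.** In (0.1) we are given $f$, the numbers $\vartheta_i$, a point $x_0\in\operatorname{int}G$ and $\varepsilon\in(0,1)$. A *call* to $F_i$ at $x\in\operatorname{int}G$ returns $F_i'(x)$ and $F_i''(x)$. The method has no other access to $G_i$.

Let $x_F$ be the minimizer of $F$ and $\|\cdot\|_F$ the norm defined by $F''(x_F)$. Let $V$ be the difference between the maximum and the minimum of $f$ on $\{u\mid\|u-x_F\|_F\le1/2\}$. An *$\varepsilon$-solution* is a point $x\in\operatorname{int}G$ with $f(x)-\min_Gf\le\varepsilon V$. Put

$$L=\ln\frac{2\vartheta}{\varepsilon\,(1-\pi_{x_F}(x_0))}. \tag{1.3}$$

The method need not know $x_F$, $V$ or $L$.

**1.3. Proof of Proposition 1.1.** The inclusion in (i) and (1.1) are [NN. 1989, Theorem 1.1]. They bound the left side of (1.2) by $\int_0^1((1-s\rho)^{-2}-1)\rho\,ds=\rho^2/(1-\rho)$. Part (iii) is contained in [NN. 1989, Proposition 3.2, (3.9), (3.12)].

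In (ii), the function $\Phi(u)-y^Tu$ has Newton decrement at most $1/4$ at $a$. By [NN. 1989, Theorem 1.3] it has a minimizer $b$ with $\|b-a\|_a\le1$. Since $y=\Phi'(b)$, we have $y^T(u-b)\le\theta$ by [NN. 1989, (3.6)]. Also $y^T(b-a)\le\theta^{1/2}+1/4$. Add the two inequalities. ■

## Section 2. A Newton step with moving weights

**2.1. States.** Fix

$$\delta=10^{-3},\qquad\eta=\delta/24,\qquad\tau=4\eta\,\vartheta^{-1/2}.$$

A *state* consists of a point $x$, a convex quadratic function $\psi$, and the following data for each $i$:

- the point $a_i\in\operatorname{int}G$ of the latest call to $F_i$, with the answer to that call;
- a running weight $v_i$, and its value $w_i$ at the time of that call;
- a counter $\rho_i\ge0$;
- a correction vector $e_i\in\mathbb R^n$.

Write $\|\cdot\|_i$ and $\|\cdot\|_i^*$ for the local norms of $F_i$ at $a_i$. Define

$$y_i=w_i\big[F_i'(a_i)+F_i''(a_i)(x-a_i)\big]-(1-\rho_i/\delta)\,e_i, \tag{2.1}$$

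$$R=\psi'(x)+\sum y_i,\qquad H=\sum w_iF_i''(a_i),\qquad\|z\|_*=(z^TH^{-1}z)^{1/2}.$$

The vector $y_i$ stands in for $w_iF_i'(x)$, which is unknown. A state is *regular* if, for all $i$,

$$\|x-a_i\|_i\le\rho_i<\delta,\qquad\|e_i\|_i^*\le8\delta^2w_i, \tag{2.2}$$

$$v_i,w_i\ge1,\qquad|\ln(v_i/w_i)|\le2\delta\rho_i\vartheta_i^{-1/2},\qquad\sum_j v_j\vartheta_j\le2\vartheta, \tag{2.3}$$

$$\|R\|_*\le\eta. \tag{2.4}$$

By P.1.1, relations (2.2) and (2.3) imply that $x\in\operatorname{int}G$ and that $H$ is positive definite.

**2.2. The step** consists of three operations. It does not change $\psi$.

**A.** Solve $(\psi''+H)h=-R$ and replace $x$ by $x+h$.

**B.** For each $i$ take a number $\ell_i$ with $\|h\|_i\le\ell_i\le2\|h\|_i$. The default is $\ell_i=\|h\|_i$, computed from the stored Hessian. Put $\Delta_i=\ell_i+\tau\vartheta_i^{1/2}$ and update

$$\rho_i\leftarrow\rho_i+\Delta_i,\qquad v_i\leftarrow v_i+\delta\big(v_i\ell_i\vartheta_i^{-1/2}-\tau(v_i-1)\big). \tag{2.5}$$

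**C.** For each $i$ with $\rho_i\ge\delta$, compute the current $y_i$ from (2.1), call $F_i$ at $x$, and set

$$a_i\leftarrow x,\qquad w_i\leftarrow v_i,\qquad\rho_i\leftarrow0,\qquad e_i\leftarrow v_iF_i'(x)-y_i. \tag{2.6}$$

Operation C leaves $y_i$, and hence $R$, unchanged. The correction $e_i$ enters $R$ later, as the counter $\rho_i$ grows.

**2.3. Properties of the step.**

**Proposition 2.1.** *The step takes a regular state to a regular state. In the new state*

$$\|R\|_*\le\eta/10,\qquad\|\psi'(x)\|_*\le2\vartheta^{1/2}, \tag{2.7}$$

$$\psi(x)-\min_G\psi\le7\vartheta. \tag{2.8}$$

**Proposition 2.2.** *Consider $k$ consecutive steps, each starting from a regular state, between which only $\psi$ may be changed. Put*

$$B_i=\vartheta_i^{1/2}\big(2\delta^{-2}\ln(2\vartheta/\vartheta_i)+k\,\vartheta^{-1/2}\big).$$

*For every $i$, these steps call $F_i$ at most $1+B_i$ times, and the polygon through the iterates has $F_i$-length at most $2\delta B_i$.*

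**Comment.** The factor $\vartheta_i^{-1/2}$ in (2.5) has two effects. Since $\|F_i'\|^*\le\vartheta_i^{1/2}$, the weight changes caused by a displacement disturb the gradient by only a small fraction of that displacement. At the same time, apart from the slow decay, a weight doubles whenever the $F_i$-length grows by an amount of order $\vartheta_i^{1/2}$. The bound on $\sum v_j\vartheta_j$ then limits every one of these lengths.

**2.4. Proofs of the results.**

**2.4.1. Proposition 2.1.** Unmarked symbols refer to the state before the step. The superscript $+$ refers to the values after A and B. By Cauchy's inequality,

$$\Big\|\sum z_i\Big\|_*^2\le\sum w_i^{-1}(\|z_i\|_i^*)^2. \tag{1}$$

$1^0$. *Size of the step.* We have $h^THh\le-R^Th\le\eta(h^THh)^{1/2}$. Hence $\sum w_i\ell_i^2\le4\eta^2$, and $\ell_i\le2\eta$ because $w_i\ge1$. By (2.3), both $v_i/w_i$ and $w_i/v_i$ are at most $1.01$, so

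$$W\equiv\sum w_i\vartheta_i\le2.02\,\vartheta.$$

It follows that

$$\Delta_i\le6\eta=\delta/4,\qquad\Big(\sum w_i\Delta_i^2\Big)^{1/2}\le2\eta+\tau W^{1/2}\le8\eta. \tag{2}$$

Thus $\|x^+-a_i\|_i\le\rho_i^+<5\delta/4$, and $x^+\in\operatorname{int}G$.

$2^0$. *The weights.* By (2.5), $v_i^+-1\ge(1-\delta\tau)(v_i-1)\ge0$. Also $|v_i^+/v_i-1|\le\delta\Delta_i\vartheta_i^{-1/2}\le1/2$, whence

$$|\ln(v_i^+/w_i)|\le2\delta\rho_i^+\vartheta_i^{-1/2}. \tag{3}$$

Cauchy's inequality gives

$$\sum v_i\vartheta_i^{1/2}\ell_i\le(2\vartheta)^{1/2}(4.04\,\eta^2)^{1/2}\le\tau\vartheta.$$

Therefore

$$\sum v_i^+\vartheta_i=(1-\delta\tau)\sum v_i\vartheta_i+\delta\tau\vartheta+\delta\sum v_i\vartheta_i^{1/2}\ell_i\le2\vartheta.$$

So (2.3) holds after the step, and (2.2) holds for the indices not treated in C.

$3^0$. *The corrections.* Let $i$ be treated in C, so that $\rho\equiv\rho_i^+\in[\delta,5\delta/4)$. By (2.1) and (2.6), the new correction equals

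$$(v_i^+-w_i)F_i'(x^+)+w_i\big[F_i'(x^+)-F_i'(a_i)-F_i''(a_i)(x^+-a_i)\big]+(1-\rho/\delta)e_i.$$

By (3), $|v_i^+-w_i|\le2.6\,\delta^2w_i\vartheta_i^{-1/2}$. By (1.1), (1.2) and (2.2), the dual norm of the new correction at $x^+$ is at most

$$2.6\,\delta^2w_i+\frac{w_i}{1-\rho}\Big(\frac{\rho^2}{1-\rho}+2\delta^2\Big)\le6.2\,\delta^2w_i\le8\delta^2v_i^+.$$

This completes (2.2).

$4^0$. *The residual.* Since $\psi$ is quadratic, (2.1) and A give

$$R^+=R+(\psi''+H)h+\delta^{-1}\sum\Delta_ie_i=\delta^{-1}\sum\Delta_ie_i. \tag{4}$$

By (1), (2) and (2.2), $\|R^+\|_*\le64\delta\eta$ in the old norm. Operation C preserves $R^+$. By (1.1) and (3), it replaces $H$ by a matrix $\succeq H/2$. So the new norm of the residual is at most $91\delta\eta\le\eta/10$, and the new state is regular.

In any regular state,

$$\|y_i\|_i^*\le w_i(\vartheta_i^{1/2}+\delta+8\delta^2)\le1.01\,w_i\vartheta_i^{1/2}.$$

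By (1), $\|\sum y_i\|_*\le1.01(2.02\,\vartheta)^{1/2}\le1.5\,\vartheta^{1/2}$. Applying this to the new state, where $\psi'(x)=R-\sum y_i$, proves (2.7).

$5^0$. *Accuracy.* Put $\tilde y_i=y_i+w_iF_i''(a_i)h$. By A, $\psi'(x^+)=-\sum\tilde y_i$. By (2.1), (1.1) and (1.2), the dual norm at $x^+$ of $\tilde y_i/w_i-F_i'(x^+)$ is at most

$$\frac1{1-\rho_i^+}\Big(\frac{(\rho_i^+)^2}{1-\rho_i^+}+8\delta^2\Big)<\frac14.$$

For $u\in G$, convexity and P.1.1(ii) now give

$$\psi(x^+)-\psi(u)\le\sum\tilde y_i^T(u-x^+)\le3W\le7\vartheta.\qquad■$$

**2.4.2. Proposition 2.2.** By (2.5), $v_i^+/v_i\ge(1+\delta\ell_i\vartheta_i^{-1/2})(1-\delta\tau)$. Hence

$$\ln v_i^+-\ln v_i\ge\tfrac12\delta\ell_i\vartheta_i^{-1/2}-2\delta\tau.$$

By (2.3), $1\le v_i\le2\vartheta/\vartheta_i$ at all times. Summing over the $k$ steps, we obtain

$$\sum_{\rm steps}\Delta_i\le\vartheta_i^{1/2}\big(2\delta^{-1}\ln(2\vartheta/\vartheta_i)+5\tau k\big)\le\delta B_i.$$

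Each call lowers $\rho_i$ by at least $\delta$, and initially $\rho_i<\delta$. This bounds the number of calls. Each segment $[x,x+h]$ stays within $\|\cdot\|_i$-distance $5\delta/4$ of $a_i$, so by (1.1) its $F_i$-length is at most $2\ell_i$. ■

## Section 3. The barrier method

We use the two-stage scheme of [NN. 1989]. Put $\sigma=\eta/(4\vartheta^{1/2})$.

**3.1. The preliminary stage.** Call every barrier at $x_0$ and set

$$x=a_i=x_0,\quad v_i=w_i=1,\quad\rho_i=0,\quad e_i=0,\quad\psi(u)=-F'(x_0)^Tu.$$

Then repeat the following. Perform a step. If $\|\psi'(x)\|_*\le\eta/4$, end the stage; otherwise multiply $\psi$ by $1-\sigma$.

**3.2. The main stage.** If $f'(x)=0$, output $x$. Otherwise put $t=t_0=\eta/(4\|f'(x)\|_*)$ and repeat the following. Set $\psi=tf$, keeping the rest of the state, and perform a step. If

$$t\ge10^4\vartheta^3t_0/(\eta\varepsilon),$$

output $x$; otherwise multiply $t$ by $1+\sigma$.

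**3.3. Main result.**

**Theorem 3.1.** *Let $G=\bigcap G_i$ be bounded, let $x_0\in\operatorname{int}G$, let $F_i$ be a $\vartheta_i$-self-concordant barrier for $G_i$, and let $f$ be convex quadratic. For every $\varepsilon\in(0,1)$ the method above outputs an $\varepsilon$-solution of (0.1). With $L$ given by (1.3):*

*(i) it takes $O(\vartheta^{1/2}L)$ steps, each solving $O(1)$ positive definite $n\times n$ linear systems;*

*(ii) for every $i$, it calls $F_i$ at most $O(\vartheta_i^{1/2}L)$ times;*

*(iii) for every $i$, the polygon through the iterates has $F_i$-length $O(\vartheta_i^{1/2}L)$.*

For $m=1$ this is the bound of [NN. 1989, Theorem 3.1]. If a call to $F_i$ costs $c_i$, all the calls together cost $O(L\sum c_i\vartheta_i^{1/2})$. The method does not need to know the $c_i$.

**3.4. Application examples.**

*A. Linear constraints.* Let $F_i=-\ln s_i(x)$ with affine slacks $s_i$, so that $\vartheta_i=1$. The method takes $O(m^{1/2}L)$ steps. The total variation of *each* $\ln s_i$ is $O(L)$, and *each* rank-one term of $H$ is changed $O(L)$ times. Karmarkar's argument gives the latter bound on average over $i$.

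*B. Convex quadratic constraints.* The bound in [NN. 1989, Section 3.7.A] is $O(m^{1/2}(mn^2+n^3))$ operations times a logarithm. The term $m^{3/2}n^2$ comes from processing every constraint at every step. It can be lowered by combining T.3.1 with random projections; only the sum of the bounds (ii) is needed here. Let $\omega>2$ be such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations.

**Corollary 3.1.** *In the setting of T.3.1, let $m\le n^2$ and $F_i=-\ln(-q_i)$, where $q_i(x)=|A_ix|^2+b_i^Tx+\gamma_i$ is given explicitly with an $n\times n$ matrix $A_i$. For $p\in(0,1)$, a randomized version of the method finds an $\varepsilon$-solution within*

$$O\big(mn^\omega L\ln(4mL/p)\big)$$

*arithmetic operations with probability at least $1-p$.*

For $m=n$ the exponent of $n$ falls from $3.5$ to $1+\omega$, and one may take $\omega<2.38$.

**3.5. Sharpness.** Call a method *short-step* if, for each $i$, its first call to $F_i$ is at $x_0$, and each later call to $F_i$, as well as the output, lies within distance $1/2$ of the preceding call to $F_i$, in the local norm of $F_i$ at that call. Our method is short-step. The following is a Riemannian distance bound of the kind studied in [NT. 2002].

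**Proposition 3.1.** *For any positive integers $\vartheta_1,\dots,\vartheta_m$ there is a problem (0.1) with these parameters on which, for $\varepsilon\le1/(2\vartheta)$, every short-step method that outputs an $\varepsilon$-solution calls every $F_i$ at least $\vartheta_i^{1/2}L/4$ times.*

Next we show that T.3.1(iii) fails for paths whose weights are fixed from the parameters alone and keep the total parameter of order $\vartheta$.

**Proposition 3.2.** *For each $m$ there are parameters $\vartheta_0=O(m)$, $\vartheta_1=\dots=\vartheta_m=1$ with the following property. Given weights $w_i\ge1$ with $\sum w_i\vartheta_i\le M\sum\vartheta_i$, there are barriers $F_0,\dots,F_m$ with these parameters, a linear objective $f$ with optimal value $0$, and an index $j\ge1$ for which the following holds. Every piece of the path*

$$x(t)=\operatorname{argmin}\Big(tf+\sum w_iF_i\Big)$$

*along which $f$ decreases by a factor $T\ge e^{4\pi}$ has $F_j$-length at least $cM^{-1}m^{1/2}\ln T$, where $c>0$ is absolute.*

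**3.6. Proofs of the results.**

**3.6.1. Theorem 3.1.**

$1^0$. The initial state is regular, with $R=0$. By (2.7), multiplying $\psi$ by $1\pm\sigma$ after a step changes $R$ by at most $\eta/2$ in norm. The passage to the main stage changes it by at most $\eta/4+\eta/4$. Hence every step starts from a regular state.

$2^0$. In a regular state let $h^THh\le1$. Then $\|h\|_i\le1$ for all $i$, so $x\pm h/2\in G$ by (2.2) and P.1.1(i). By P.1.1(iii), $\|h\|_F\le8\vartheta$. Consequently

$$\|z\|_*\le8\vartheta\|z\|_F^*\quad\text{for all }z. \tag{1}$$

In particular, $\|F'(x_0)\|_*\le8\vartheta^2/(1-\pi_{x_F}(x_0))$ at all times. So the preliminary stage ends after $O(\sigma^{-1}L)$ steps.

$3^0$. Write $f(x_F+u)=f(x_F)+b^Tu+\frac12u^TAu$. Comparing the values at $x_F$ and $x_F\pm u$ for $\|u\|_F=1/2$ gives $\|b\|_F^*\le V$ and $0\preceq A\preceq8VF''(x_F)$. By P.1.1(iii), $\|f'(x)\|_F^*\le33\vartheta V$ on $G$.

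If $f'(x)=0$ at the start of the main stage, then $x$ is optimal. Otherwise (1) gives $t_0\ge\eta/(1056\,\vartheta^2V)$. At termination, therefore, $t\ge7\vartheta/(\varepsilon V)$, and (2.8) shows that the output is an $\varepsilon$-solution. By its stopping rule, the main stage has $O(\sigma^{-1}L)$ steps. This proves (i).

$4^0$. Apply P.2.2 to the whole run. Since $k=O(\vartheta^{1/2}L)$ and $\ln(2\vartheta/\vartheta_i)\le L$, we have $B_i=O(\vartheta_i^{1/2}L)$. This proves (ii) and (iii). ■

**3.6.2. Corollary 3.1.** Here $\vartheta_i=1$ [NN. 1989, Theorem 3.2(i)]. Compute all the matrices $A_i^TA_i$ once, in $O(mn^\omega)$ operations. Operation C then costs $O(n^2)$ per call, including the update of $H$, so $O(mn^2L)$ in total.

By formula (4) of 2.4.1, the residual is computed in $O(mn)$ operations without forming the $y_i$. Apart from C and the choice of the $\ell_i$, a step thus costs $O(n^\omega+mn)$.

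It remains to find the $\ell_i$. With $s_i=-q_i(a_i)$,

$$\|h\|_i^2=2|A_ih|^2/s_i+(F_i'(a_i)^Th)^2.$$

Let $\zeta_1,\dots,\zeta_J$ be independent uniform sign vectors. For a fixed $z$, the number $2J^{-1}\sum_j(\zeta_j^Tz)^2$ lies in $[\,|z|^2,4|z|^2]$ except with probability $2e^{-cJ}$, where $c>0$ is absolute [Ac. 2003]. At step $k$ use $J=O(\ln(2mk/p))$ previously unused sign vectors to estimate all the $|A_ih|^2$. These vectors are independent of $h$. By the union bound over $i$ and $k$, all the resulting $\ell_i$ are admissible with probability at least $1-p$.

Put $\bar J=\ln(4mL/p)$. The rows $\zeta_j^TA_i$ are prepared for $n$ sign vectors at a time, at a cost of $O(mn^\omega)$ per batch. There are $O(m^{1/2}L)$ steps and $m^{1/2}\le n$, so $O(L\bar J)$ batches suffice. Applying the rows costs $O(mn\bar J)$ per step. Each of these totals is $O(mn^\omega L\bar J)$. ■

**3.6.3. Proposition 3.1.** Split the coordinates of $[0,1]^\vartheta$ into groups of sizes $\vartheta_i$. Let $F_i$ be the sum of $-\ln(x_j(1-x_j))$ over the $i$-th group; its parameter is $\vartheta_i$. Take $f=\sum x_j$ and let $x_0$ be the center of the cube.

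Then $V=(\vartheta/8)^{1/2}$, so every coordinate of an $\varepsilon$-solution is at most $\varepsilon\vartheta^{1/2}/2$. The metric of $F_i$ dominates the Euclidean metric in the variables $\ln x_j$ of its group. Thus any curve from $x_0$ to an $\varepsilon$-solution has $F_i$-length at least

$$\vartheta_i^{1/2}\ln\frac1{\varepsilon\vartheta^{1/2}}\ge\vartheta_i^{1/2}L/4.$$

Apply this to the polygon through the calls to $F_i$ and the output. By (1.1), each of its segments has $F_i$-length at most $\ln2$. ■

**3.6.4. Proposition 3.2.** On $[0,1]\times[-1,1]^m$, with coordinates $(s,u_1,\dots,u_m)$, take $f=s$ and $F_i=-\ln(1-u_i^2)$ for $i\ge1$. Let $j\ge1$ have the smallest weight, and put

$$\Phi=-m\ln s-\ln(1-s)-\ln(1-u_j^2),\qquad F_0=C\Phi+u_j\sin(m^{1/2}\ln s).$$

The local norm of $\Phi$ dominates both $m^{1/2}|h_s|/s$ and $|h_j|$. Hence the first three differentials of the last term of $F_0$ are bounded in that norm by an absolute constant $c_0$. For $h$ of unit norm,

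$$D^2F_0[h,h]\ge C-c_0,\quad|D^3F_0[h,h,h]|\le2C+c_0,\quad|DF_0[h]|\le C(m+2)^{1/2}+c_0.$$

So for a large absolute $C$, the function $F_0$ is a self-concordant barrier for $\{0\le s\le1,\ |u_j|\le1\}$. Its parameter $\vartheta_0=O(m)$ does not depend on $j$. It follows that $w_j=O(M)$.

On the path, stationarity in $u_j$ reads

$$\frac{2u_j}{1-u_j^2}=-\frac{w_0}{Cw_0+w_j}\sin(m^{1/2}\ln s).$$

At the extrema of the sine, $u_j$ has alternating signs and $|u_j|\ge c_1/M$ with an absolute $c_1>0$. The path is continuous, so the piece in question contains at least $m^{1/2}\ln T/(2\pi)$ passages between consecutive extrema. Finally, $F_j''\ge2$ in the variable $u_j$. ■

## Section 4. Constraints given by separation oracles

**4.1. The problem.** Now suppose that no barriers are available. Consider

$$c^Tx\to\min\ \mid\ A_ix\in K_i\subset\mathbb R^{d_i},\quad i=1,\dots,m. \tag{4.1}$$

The vector $c\ne0$ and the matrices $A_i$ are known, and $\bigcap\ker A_i=\{0\}$. Each $K_i$ is closed and convex, contains the unit ball, and lies in the ball of known radius $r$; both balls are centered at $0$. Given a point, the oracle of $K_i$ either confirms that it lies in $K_i$ or returns a half-space that contains $K_i$ and does not have the point in its interior. Let $c^*<0$ be the optimal value and $D=\sum d_i$.

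**4.2. The result.**

**Theorem 4.1.** *Under these assumptions there is a deterministic method which, for every $\varepsilon\in(0,1)$, finds a feasible $x$ with $c^Tx-c^*\le\varepsilon|c^*|$ and, for every $i$, calls the oracle of $K_i$ at most*

$$O\big(d_i\ln(2Dr/\varepsilon)\big)$$

*times. Only oracle calls are counted.*

The order $d_i\ln(1/\varepsilon)$ is the classical complexity of a single convex problem in dimension $d_i$ [NYu. 1983]. The total number of calls was bounded in [DJLPY. 2022]; see [GLPSWY. 2024] for weighted totals. From [DJLPY. 2022] we take the idea of keeping inner and outer approximations, one of which improves at every call. Our potential is of the Tanabe–Todd–Ye type [TY. 1990], but it has a *sum* of volume terms where a product is usual. This is what separates the bounds.

**4.3. Proof of Theorem 4.1.**

$1^0$. *Two known facts.* Let $C\subset\mathbb R^k$ be a closed pointed convex cone with nonempty interior, and let $C^*$ be its dual. For $s\in\operatorname{int}C^*$ put

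$$\chi_C(s)=\int_Ce^{-s^Tu}\,du.$$

This function is smooth, homogeneous of degree $-k$, and tends to $\infty$ at $\partial C^*$. The vector $\bar u=-\nabla\ln\chi_C(s)$ is the mean of the density proportional to $e^{-s^Tu}$ on $C$, and $s^T\bar u=k$.

By Grünbaum's inequality for log-concave measures [LV. 2007], a closed half-space containing the mean has measure at least $1/e$. Hence, with $q=e/(e-1)$:

(a) Intersecting $C$ with a half-space that does not have $\bar u$ in its interior divides $\chi_C(s)$ by at least $q$.

For a convex body $M\subset\mathbb R^d$ let $\hat M=\{(\lambda,\lambda u)\mid\lambda\ge0,\ u\in M\}$. The Bourgain–Milman inequality [BM. 1987] states that $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge(c_2/d)^d$ whenever $0\in\operatorname{int}M$. Here $M^\circ$ is the polar body and $c_2>0$ is absolute. It implies, with an absolute $\gamma>0$:

(b) $\chi_{C^*}(z)\,\chi_C(s)\ge(\gamma/s^Tz)^k$ for $z\in\operatorname{int}C$, $s\in\operatorname{int}C^*$, $k\ge2$.

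Indeed, by homogeneity assume $s^Tz=1$. A linear change of coordinates, with the dual change on $C^*$, preserves the product and makes $z=s=(1,0,\dots,0)$. Then $C=\hat M$ with $0\in\operatorname{int}M$ and $d=k-1$, and the product equals $(d!)^2\operatorname{vol}M\operatorname{vol}M^\circ$.

$2^0$. *The potential.* The method keeps convex bodies $I_i\subset K_i\subset O_i$, initially the two given balls. Let $N_i$ be the number of calls to $K_i$ so far, and put $k_i=d_i+1$.

Write $z_i=(1,A_ix)$ and $s_i=(\alpha_i,p_i)\in\mathbb R\times\mathbb R^{d_i}$. Call a pair $(x,s)$ *admissible* if

$$z_i\in\operatorname{int}\hat I_i,\qquad s_i\in\operatorname{int}\hat O_i^*,\qquad\sum A_i^Tp_i=c.$$

Its gap is $g=\sum s_i^Tz_i=c^Tx+\sum\alpha_i$. If $A_iu\in O_i$ for all $i$, then $c^Tu+\sum\alpha_i\ge0$. So $x$ is feasible and $c^Tx-c^*\le g$. Define

$$P_i=\big[q^{N_i}\,\chi_{\hat I_i^*}(z_i)\,\chi_{\hat O_i}(s_i)\big]^{1/k_i},\qquad U=g^2\sum P_i.$$

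Since $\hat I_i^*\supset\hat K_i^*$, $\hat O_i\supset\hat K_i$ and $s_i^Tz_i\le g$, fact (b) gives

$$U\ge\gamma\,g\,q^{N_i/k_i}\qquad\text{for every }i. \tag{1}$$

$3^0$. *The initial value.* By duality,

$$\nu\equiv\max\{-c^Tx\mid|A_ix|\le1\ \forall i\}=\min\Big\{\sum|p_i|\ \Big|\ \sum A_i^Tp_i=c\Big\},$$

and $0<\nu\le|c^*|$. Take minimizing $p_i$, together with $\alpha_i=2r\nu$ and $x=0$. Then $s_i^T(\lambda,u)\ge r\nu\lambda$ on $\hat O_i$, so the pair is admissible, and $g=2mr\nu$.

Let $\kappa_i\le(2d_i)^{d_i}$ be $d_i!$ times the volume of the unit ball of $\mathbb R^{d_i}$. Integration gives $\chi_{\hat I_i^*}(z_i)=\kappa_i$ and $\chi_{\hat O_i}(s_i)\le\kappa_i\nu^{-k_i}$. Thus $P_i\le4d_i^2/\nu$, and

$$U\le U_0\equiv16r^2D^4\nu.$$

$4^0$. *An iteration.* Compare the optimal values of (4.1) with the $I_i$, and with the $O_i$, in place of the $K_i$. If they coincide, output a solution of the inner problem; it is optimal.

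Otherwise $g$ is bounded away from $0$ on admissible pairs, and $U$ attains its minimum over them. To see this, consider a level set of $U$. On it $x$ is bounded, and $g$ is bounded by (1). Hence $s$ is bounded, because $|p_i|\le\alpha_i$. Both factors $\chi$ are then bounded away from $0$, so some $P_i$ tends to $\infty$ as the pair approaches the boundary of the admissible set.

Take a minimizing pair; this needs no oracle calls. If $g\le\varepsilon\nu$, output $x$. If not, put

$$\bar s_i=-\nabla\ln\chi_{\hat I_i^*}(z_i),\qquad\bar z_i=-\nabla\ln\chi_{\hat O_i}(s_i),\qquad\beta_i=\frac{P_i}{k_i\sum_jP_j}.$$

The vector $z=(z_i)$ varies along the subspace $E=\{((0,A_ih))_i\mid h\in\mathbb R^n\}$, and $s$ varies along $E^\perp$. Stationarity of $\ln U$ gives

$$(2s_i/g-\beta_i\bar s_i)_i\in E^\perp,\qquad(2z_i/g-\beta_i\bar z_i)_i\in E.$$

Take the inner product of these two vectors. Using $\bar s_i^Tz_i=s_i^T\bar z_i=k_i$ and $\sum\beta_ik_i=1$, we find

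$$0=\frac4g-\frac4g+\sum\beta_i^2\,\bar s_i^T\bar z_i.$$

So $\bar s_i^T\bar z_i\le0$ for some $i$. Write $\bar z_i=\lambda(1,u)$ with $\lambda>0$, and call the oracle of $K_i$ at $u$.

- If $u\in K_i$, replace $I_i$ by $\operatorname{conv}(I_i\cup\{u\})$. This intersects $\hat I_i^*$ with $\{y\mid y^T\bar z_i\ge0\}$, which does not have $\bar s_i$ in its interior.
- Otherwise intersect $O_i$ with the returned half-space. This intersects $\hat O_i$ with a half-space that does not have $\bar z_i$ in its interior.

In both cases the pair stays admissible. By (a), one factor $\chi$ is divided by at least $q$, while $N_i$ grows by 1. So $U$ does not increase.

$5^0$. *The count.* Every minimizing pair thus has $U\le U_0$. A call is made only when $g>\varepsilon\nu$. By (1), just before any call to $K_i$ we have

$$q^{N_i/k_i}\le\frac{16r^2D^4}{\gamma\varepsilon}.$$

This bounds every $N_i$ as claimed, and in particular the method terminates. ■

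## REFERENCES

[Ac. 2003]: Achlioptas D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. J. Comput. System Sci. 66 (2003).

[BM. 1987]: Bourgain J., Milman V.D. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Invent. Math. 88 (1987).

[CLS. 2019]: Cohen M.B., Lee Y.T., Song Z. Solving linear programs in the current matrix multiplication time. STOC 2019.

[DJLPY. 2022]: Dong S., Jiang H., Lee Y.T., Padmanabhan S., Ye G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS 2022.

[DLY. 2021]: Dong S., Lee Y.T., Ye G. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. STOC 2021.

[GLPSWY. 2024]: Ghadiri M., Lee Y.T., Padmanabhan S., Swartworth W., Woodruff D.P., Ye G. Improving the bit complexity of communication for distributed convex optimization. STOC 2024.

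[HW. 1998]: Herbster M., Warmuth M.K. Tracking the best expert. Machine Learning 32 (1998).

[Ka. 1984]: Karmarkar N. A new polynomial-time algorithm for linear programming. Combinatorica 4 (1984).

[La. 2016]: Lan G. Gradient sliding for composite optimization. Math. Program. 159 (2016).

[LS. 2019]: Lee Y.T., Sidford A. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

[LSZ. 2019]: Lee Y.T., Song Z., Zhang Q. Solving empirical risk minimization in the current matrix multiplication time. COLT 2019.

[LV. 2007]: Lovász L., Vempala S. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007).

[LY. 2021]: Lee Y.T., Yue M.-C. Universal barrier is $n$-self-concordant. Math. Oper. Res. 46 (2021).

[Ma. 2013]: Mądry A. Navigating central path with electrical flows: from flows to matchings, and back. FOCS 2013.

[NN. 1989]: Nesterov Ju.E., Nemirovsky A.S. Self-concordant functions and polynomial-time methods in convex programming. Central Economic and Mathematical Institute, USSR Academy of Sciences, Moscow, 1989.

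[NT. 2002]: Nesterov Yu.E., Todd M.J. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. 2 (2002).

[NYu. 1983]: Nemirovsky A.S., Yudin D.B. Problem complexity and method efficiency in optimization. Wiley, 1983.

[SZ. 2026]: Song Z., Zhang R. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

[TKC. 2014]: Tran-Dinh Q., Kyrillidis A., Cevher V. An inexact proximal path-following algorithm for constrained convex minimization. SIAM J. Optim. 24 (2014).

[TY. 1990]: Todd M.J., Ye Y. A centered projective algorithm for linear programming. Math. Oper. Res. 15 (1990).
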